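# A Short Proof of Equilibrium in Single-Source Dynamic Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Traffic takes time to cross a network, and the delay on a link depends on who entered it earlier. Anshelevich and Ukkusuri proved that a Nash equilibrium exists and can be computed efficiently when delays are continuous, nondecreasing and first-in first-out (FIFO), and a splittable flow leaves one source at one moment for one sink.

We give a simpler proof. The existence argument takes three short paragraphs and assumes no result about static equilibria. It assigns a time to every node and checks one inequality on every edge. As in the original, computation reduces to one convex flow problem. The solution is exact when the empty-edge delays are affine with rational coefficients. In general, given an oracle for these delays, it is correct for all but an $\varepsilon$ fraction of the players and takes time polynomial in the network size and $\log(1/\varepsilon)$.

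## 1 Introduction

A driver choosing a route cares about the congestion each road will have when she gets there. This makes selfish routing over time harder than its static counterpart: routes determine who meets whom, and a small change of routes can change delays abruptly. Anshelevich and Ukkusuri [1] studied a general model of this kind and showed that with several sources it may have no equilibrium. Their main positive result, Theorem 3.1 of [1], is that with one source, one sink and FIFO delays, an equilibrium exists and can be computed efficiently.

Their proof, the only one we know, starts from a static equilibrium for the delays of empty edges. It removes cycles, sorts the flow-carrying nodes topologically, and shows by induction that all flow through a node arrives there simultaneously. It then excludes deviations by contradiction. It takes the first node reached too early, goes back to the preceding flow-carrying node, and splits into cases according to the subpath between them.

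We construct the same equilibrium, but fix a timetable for the whole network before any flow moves. Simultaneous arrival then holds by definition, and it remains only to check that the timetable obeys the delay functions. The timetable covers unused nodes too, and an unused edge is treated as carrying a batch of size zero. One inequality, applied edge by edge, then excludes every deviation. The argument needs no node ordering, minimal counterexample or analysis of subpaths.

**Background and Related Work** The ingredients are classical, and our contribution is the shorter argument.

*Static Selfish Flows:* Static equilibria go back to Wardrop [10], and the potential we minimize is that of Beckmann, McGuire and Winsten [2]. The idea of using the delays of empty edges as static latencies is due to [1].

*Flows over Time:* Node labels are the standard certificate for shortest paths, including time-dependent ones in FIFO networks [4]. Koch and Skutella [7] and Cominetti, Correa and Larré [3] use earliest-arrival labels to describe equilibria in the fluid queueing model, where flow enters continuously. We use our timetable in the same spirit.

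*Convex-Cost Flows:* Polynomial algorithms were given by Minoux [8], who extended the scaling method of Edmonds and Karp [5], and by Hochbaum and Shanthikumar [6]. Végh [9] gave a strongly polynomial algorithm for quadratic costs.

## 2 Model and Our Results

We use the model of [1]. Let $G=(V,E)$ be a directed graph with $m$ edges, a source $s$ and a sink $t$. We assume that $t$ is reachable from $s$, and we delete any node that is not. One unit of flow, made up of infinitesimal players, leaves $s$ at time $0$. Each player wants to reach $t$ as early as possible.

If $x$ units enter edge $e$ at time $\tau$, they leave it at time $\tau+d_e(x,H_e^\tau)$. The history $H_e^\tau$ records the amounts that entered $e$ earlier and how long ago they did so. The functions $d_e$ are continuous, nonnegative and nondecreasing in the amounts of flow. The *empty-edge delay* is
$$g_e(x)=d_e(x,\emptyset).$$

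An *assignment* $h$ distributes the unit of flow over the simple $s$–$t$ paths. Its *load* on $e$ is $f_e=\sum_{P\ni e}h_P$. A *dynamic flow* is an assignment together with the times at which each used path reaches its nodes, such that every edge traversal takes the time prescribed by $d_e$. It is a *Nash equilibrium* if no player can reach $t$ earlier by switching paths. A single player has no effect on the others.

**FIFO Delays** The FIFO condition says that if $x'$ enters $e$ at time $\tau'$ and $x$ enters at time $\tau>\tau'$, then
$$\tau+d_e(x,H_e^\tau)\ \ge\ \tau'+d_e(x',H_e^{\tau'}).\tag{1}$$
We need only the following special case.

> **(F)** Suppose that the only flow ever to enter $e$ is a batch of size $x\ge 0$ at time $\tau$. Then a player who enters $e$ at or after time $\tau$ leaves it at or after time $\tau+g_e(x)$.

Indeed, a player entering at time $\tau$ travels with the batch, and (1) keeps a later player from passing it. If $x=0$, the edge is always empty and crossing it takes $g_e(0)$.

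**Efficient Computation** In [1], "efficiently" means by one static equilibrium computation. An exact rational output is not always possible: on two parallel edges with $g_1(x)=x^2$ and $g_2(x)=1/2$, the only equilibrium sends $1/\sqrt2$ along the first. We therefore state the guarantee in two parts, exact for affine $g_e$ and to any prescribed accuracy for general $g_e$. Accuracy means distance from an exact equilibrium. We do not claim that players have small regret in a rounded solution, since delays can jump when simultaneous arrivals are separated.

## 3 Equilibria under First-In First-Out Delays

**Theorem 3.1 (Anshelevich and Ukkusuri [1])** *Suppose that the delays are continuous, nonnegative, nondecreasing and FIFO, and that one splittable unit of flow leaves $s$ for $t$ at time $0$. Then a Nash equilibrium exists, and it can be computed efficiently:*

*(a) If every $g_e$ is affine with rational coefficients, an exact equilibrium can be found in strongly polynomial time.*

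*(b) Given an oracle for the values of the $g_e$ and $0<\varepsilon\le 1/2$, one can find an assignment that agrees with an equilibrium on all but an $\varepsilon$ fraction of the players. This takes $O(m\log(m/\varepsilon))$ shortest-path computations and one flow decomposition.*

PROOF OF EXISTENCE: The assignments form a compact simplex, so we can choose one whose load $f$ minimizes
$$\Phi(f)=\sum_{e\in E}\int_0^{f_e}g_e(x)\,dx .$$
Give each edge the length $\ell_e=g_e(f_e)$, and let $\pi_v$ be the distance from $s$ to $v$. Shifting flow from a used path $P$ to any path $Q$ changes $\Phi$ at rate $\ell(Q)-\ell(P)$, which cannot be negative. So every used path is shortest, as is each of its initial segments. Hence every edge $e=(v,w)$ satisfies
$$\pi_v+g_e(f_e)\ \ge\ \pi_w,\qquad\text{with equality if } f_e>0.\tag{2}$$

Read $\pi$ as a timetable: each player is at each node $v$ of its path at time $\pi_v$. The users of an edge $e=(v,w)$ then enter it together at time $\pi_v$, with nobody before them, so $d_e$ has them leave at time $\pi_v+g_e(f_e)=\pi_w$. Thus the timetable is a dynamic flow, and every player reaches $t$ at time $\pi_t$.

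A deviating player cannot get ahead of the timetable. It starts at time $\pi_s=0$, and whenever it enters an edge $(v,w)$ at or after $\pi_v$, it leaves at or after $\pi_w$, by (F) and (2). Whatever path it takes, it reaches $t$ no earlier than $\pi_t$. ■

### 3.1 Computing the Equilibrium

We have shown that *every* assignment minimizing $\Phi$ is an equilibrium. To find one we work with *unit flows*, that is, nonnegative edge vectors that form an $s$–$t$ flow of value one. Removing cycles from a unit flow and then peeling off paths gives an assignment with at most $m$ paths and no larger load.

Every load is a unit flow, and $\Phi$ is nondecreasing in each coordinate. So if $f$ minimizes $\Phi$ over unit flows, then every assignment with load at most $f$ minimizes $\Phi$ and is an equilibrium. Finding such an $f$ is a convex-cost flow problem, the same one that arises in [1].

PROOF OF (a): If $g_e(x)=a_ex+b_e$, then $\Phi(f)=\sum_e(\frac12a_ef_e^2+b_ef_e)$ with all $a_e\ge0$. Végh [9] proves that a separable convex quadratic function can be minimized exactly over the flows of a network in strongly polynomial time. Decompose the minimizer into paths. ■

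PROOF OF (b): For $0<\eta\le1/2$, capacity scaling [8, 9] uses $O(m\log(m/\eta))$ shortest-path computations to find a unit flow $\tilde f$ within $\eta$ of a minimizer $f$ on every edge. Appendix A proves this from scratch. Take $\eta=\varepsilon/m$, and output an assignment obtained by decomposing $\tilde f$.

To see that the output is accurate, lower each of its at most $m$ path weights by $\eta$, stopping at zero. This removes at most $\varepsilon$ flow and leaves a load $f'\le f$. The paths in a decomposition of $f-f'$ complete what remains to an assignment with load at most $f$, which is an equilibrium. ■

**Routes Determine the Times** The existence proof exhibits routes and times together. One may also want an equilibrium whose routes admit no other timing, even when some delays are zero. The decomposition above provides one. It removes all cycles from the used edges, so the arrival times at each node are determined by those at its predecessors.

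## 4 Conclusion and Extensions

The existence proof uses only (F) and the continuity and nonnegativity of the functions $g_e$. It does not need the delays to be monotone, or to be continuous in the history.

Two further extensions follow from the same three paragraphs. First, the flow remains an equilibrium if players may leave late or wait at nodes, because (F) covers every entry at or after the scheduled time. Second, an equilibrium exists when all flow leaves one source at time $0$ for several reachable sinks. One minimizes $\Phi$ over a product of simplices, one for each sink. Every used path is again a shortest path from $s$, so (2) holds with a single timetable. With several sources there need be no common timetable, and the examples in [1] show that an equilibrium need not exist.

## Appendix

### A Capacity Scaling

The proof in [1] takes the efficient solution of the static problem as known. For completeness we prove the bound used in part (b). The algorithm is Minoux's [8]. As in [9, Section 3], it uses values of $g_e$ rather than of its integral.

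The algorithm runs in phases $\delta=1,\frac12,\frac14,\dots$. It keeps node labels $\pi$ and edge values $f_e$ that are nonnegative multiples of $\delta$. Each edge $e=(v,w)$ gives

- a forward arc $v\to w$ with slack $g_e(f_e+\delta)-(\pi_w-\pi_v)$;
- if $f_e>0$, a backward arc $w\to v$ with slack $(\pi_w-\pi_v)-g_e(f_e)$.

The invariant is that all slacks are nonnegative. It holds initially, with $f=0$ and $\pi=0$. The *surplus* of a node is its inflow minus its outflow, plus $1$ at $s$ and minus $1$ at $t$. A phase performs augmentations until every surplus is zero.

**Augmenting** Take a node $u$ with positive surplus, and let $R$ be the set of nodes reachable from $u$ along arcs. No edge leaves $R$ and no flow enters it. Since $s\in R$ implies $t\in R$, the total surplus of $R$ is at most zero. So some $z\in R$ has negative surplus.

Compute the distances $\rho$ from $u$ with the slacks as lengths, and add $\min(\rho_v,\rho_z)$ to each $\pi_v$. All slacks stay nonnegative, and those on a shortest $u$–$z$ path become zero. Send $\delta$ along this path, raising $f_e$ on forward arcs and lowering it on backward arcs. The reverse of each arc used now has slack zero. The arc itself, if still present, has nonnegative slack because $g_e$ is nondecreasing. The total positive surplus has dropped by $\delta$.

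**Changing Phase** Halve $\delta$, and add the new $\delta$ to every edge whose forward slack has become negative. Such an edge regains its old forward slack and gets a positive backward slack, so the invariant is restored. The total positive surplus is at most $m\delta$, so the new phase needs at most $m$ augmentations. In all, it changes each $f_e$ by at most $(m+1)\delta$.

**Convergence** Let $f^\delta$ be the unit flow at the end of phase $\delta$. Summing the changes in later phases shows that $f^\delta$ converges to a unit flow $f$, with $|f^\delta_e-f_e|\le(m+1)\delta$ for all $e$. Accuracy $\eta$ is therefore reached after $O(\log(m/\eta))$ phases, each with at most $m$ shortest-path computations.

It remains to show that $f$ minimizes $\Phi$. Let $y$ be any unit flow. With the labels at the end of phase $\delta$, flow conservation gives
$$\sum_{e=(v,w)}(\pi_w-\pi_v)(y_e-f^\delta_e)=0 .$$
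Replace $\pi_w-\pi_v$ by $g_e(f^\delta_e+\delta)$ where $y_e\ge f_e^\delta$, and by $g_e(f^\delta_e)$ where $y_e<f_e^\delta$. By the invariant, no term decreases. Letting $\delta\to0$ and using that each $g_e$ is continuous and nondecreasing, we obtain
$$\Phi(y)-\Phi(f)\ \ge\ \sum_e g_e(f_e)(y_e-f_e)\ \ge\ 0 .\qquad■$$
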